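# The Stability-Incentive Tradeoff in Decentralized Learning of Symmetric Additively Separable Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn stable coalition structures let selfish agents judge the outcome, but assume that those agents obey the algorithm. We determine the cost of dropping this assumption in the bandit model of Cohen and Agmon. There, $n$ agents with unknown symmetric additive preferences form coalitions for $T$ rounds, and two partners share one random valuation per round. We measure a protocol by its Nash regret $R$ on the partitions actually formed, and by the largest total gain $G$ that one agent can obtain, on any instance, by deviating from it.

For $T\ge n\ge3$, we give a decentralized polynomial-time protocol with $R=\tilde O(n^2T^{2/3})$ and $G=O(n^3\log T)$. It uses agent indices and a known horizon, but no mediator, money or side channel. Conversely, for $n\ge4$, large $T$ and $\sqrt T\le R\le cT^{2/3}/\log^{1/3}T$, every protocol has $G=\Omega(T^{3/2}/(R\log T))$, even with a mediator. A second protocol matches this curve up to factors polynomial in $n$ and $\log T$. For fixed $n\ge4$, the optimal gain therefore drops from about $T^{5/6}$ to $O(\log T)$ as the allowed regret crosses $T^{2/3}$. The optimal exponent of $\max(R,G)$ is $2/3$. It becomes $1/2$ under semi-bandit feedback and $3/4$ when partners' draws are independent.

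## 1 Introduction

Two founders work well together, and two engineers who dislike each other both hope to join them. Nobody knows how productive a team will be before trying it, so the four experiment until they find an arrangement that no one wants to leave. If hiring either engineer is stable, each engineer cares a great deal about which arrangement is found. She may exaggerate how well a trial went, skip an experiment, or turn up where she is not expected. A learning procedure for such agents should reach a stable outcome, and following it should also be in each agent's interest.

Cohen and Agmon (2026) study the first requirement for *additively separable hedonic games* (ASHGs) with symmetric preferences. Agents repeatedly choose coalitions and observe only their own partners and noisy utility. Performance is measured by *Nash regret*, the cumulative incentive to switch coalitions within single rounds. Their guarantees assume that everyone runs the prescribed algorithm, and they list individual guarantees for the agents as future work. Small Nash regret does not justify this assumption, because a deviation can change what the other agents learn and hence which partition they form.

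We ask for a protocol that is itself an approximate equilibrium of the $T$-round interaction, on every instance. Our starting point is Remark 1 of Cohen and Agmon, which observes that uniformly random play is always a mixed equilibrium and sets it aside as uninformative. This equilibrium has two uses. It explores in a way that no single agent can bias. It also holds every agent to at most her utility in any Nash stable partition, so it can punish a deviator without knowing her identity or her preferences.

**Our Contributions.** Let $R$ be the Nash regret of the partitions actually formed, and let $G$ be the largest total gain from a unilateral deviation. Both are worst-case over instances. We assume $T\ge n\ge3$.

1. **Logarithmic gain at regret $T^{2/3}$** (Theorem 4.1). A decentralized polynomial-time protocol has $R=\tilde O(n^2T^{2/3})$ and $G=O(n^3\log T)$. The deviator may know all the true preferences.
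2. **Faster learning** (Theorem 5.1). For each power of two $M\in[8,8T^{1/4}]$, a second such protocol has $R=\tilde O(Mn^3\sqrt T)$ and $G=\tilde O(n^3T/M)$.
3. **A matching lower bound** (Theorem 6.1). For $n\ge4$, large $T$ and $\sqrt T\le R\le cT^{2/3}/\log^{1/3}T$, every protocol has $RG=\Omega(T^{3/2}/\log T)$. In particular, any protocol with $R=\tilde O(\sqrt T)$ can be manipulated for a gain of $\tilde\Omega(T)$ on some instance.

For fixed $n\ge4$, these bounds give the optimal exponent of $G$ on both sides of a discontinuity at $R=T^{2/3}$. We also determine the optimal exponent of $\max(R,G)$ for two other feedback models. Finally, sublinear regret and sublinear gain are incompatible if two agents may collude or if preferences may be asymmetric.

## 2 Related Work

Hedonic games originate with Drèze and Greenberg (1980). Symmetric ASHGs have Nash stable partitions by the potential argument of Bogomolnaia and Jackson (2002). Learning stable outcomes has been studied with a central learner (Cohen and Agmon 2025), with decentralized learners (Cohen and Agmon 2026), and from offline data (Cohen 2026). To our knowledge, no earlier guarantee for this problem bounds the gain from abandoning the algorithm. For one-shot reports of general valuations, Flammini et al. (2021) show that strategyproof mechanisms with nonnegative welfare have no bounded approximation ratio.

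Our incentive requirement is a finite-horizon form of *learning equilibrium* (Brafman and Tennenholtz 2004; Ashlagi et al. 2006), which need not exist under imperfect monitoring. Fudenberg and Yamamoto (2010) and Sugaya and Yamamoto (2020) prove ex post folk theorems for repeated games with an unknown state. Those results fix the set of states and let players become patient. Our tradeoff comes from instances whose differences shrink with the horizon.

The closest work is that of Boursier and Perchet (2020) on selfish players in multi-player bandits. They combine signalling through actions with collective punishment, and we follow that architecture. They obtain instance-dependent logarithmic bounds when players have identical arm means. They also show that learning the optimal assignment is incompatible with incentives when the means are arbitrary. Barnea et al. (2026) study equilibria for sharing bandit observations. In our setting each parameter belongs to exactly two agents, who may prefer different outcomes.

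Several other tools are borrowed. Trigger strategies go back to Friedman (1971), and cross-checking reports is standard in implementation theory (Maskin 1999). Jointly controlled lotteries appear in Aumann and Maschler (1995). Rounding with a random offset, and lower bounds along a chain of nearby parameters, are used in replicable learning (Impagliazzo et al. 2022; see Esfandiari et al. 2023 for bandits). The determinant argument in Section 5.1 is standard for linear bandits (Abbasi-Yadkori et al. 2011).

**Table 1.** Bounds for symmetric ASHGs under bandit feedback. The first two rows are as stated by Cohen and Agmon (2026) and concern a weaker, mixed-strategy regret (Remark 1).¹

| Protocol | Nash regret | Deviation gain |
|---|---|---|
| D1S-FW | $\tilde O(n^4\sqrt T)$ | not analyzed |
| DMS-FW | $\tilde O(n^4T^{4/5})$ to $\tilde O(n^4T^{5/6})$ | not analyzed |
| ECC (Section 4) | $\tilde O(n^2T^{2/3})$ | $O(n^3\log T)$ |
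| ALS (Section 5) | $\tilde O(Mn^3\sqrt T)$ | $\tilde O(n^3T/M)$ |
| Any protocol, $n\ge4$ | $R\in[\sqrt T,\ cT^{2/3}/\log^{1/3}T]$ | $\Omega(T^{3/2}/(R\log T))$ |

¹ We could not verify the first row: inequality (87) in its proof bounds a sum of $T$ terms, each at least $1$, by $1/T$. None of our results relies on it.

## 3 Preliminaries

There are $n\ge3$ agents, $n$ rooms and $T\ge n$ rounds. Put $D=\binom n2$ and $\ell=\lceil\log_2T\rceil$. An **instance** assigns to each unordered pair $\{i,j\}$ an unknown distribution $\mathcal D_{ij}$ on $[-1,1]$ with mean $d_{ij}$. Round $t$ proceeds as follows.

1. The agents simultaneously choose rooms, forming an **assignment** $x^t\in[n]^n$. Agents in the same room form a coalition.
2. For every pair, one value $v^t_{ij}=v^t_{ji}\sim\mathcal D_{ij}$ is drawn, independently of the past, of $x^t$ and of the other pairs.
3. Agent $i$ observes the members of her coalition and her utility $v_i^t=\sum_{j\ne i:\,x^t_j=x^t_i}v^t_{ij}$.

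Let $u_i(x)=\sum_{j\ne i:\,x_j=x_i}d_{ij}$. The **Nash gap** of an assignment is
$$g(x)=\max_{i,r\in[n]}\big(u_i(x_{-i},r)-u_i(x)\big)\in[0,n-1].$$
Both depend only on the partition induced by $x$.

Let $\chi(x)\in\{0,1\}^D$ indicate the pairs that share a room. The potential is $\Phi(x)=\langle\chi(x),d\rangle=\frac12\sum_iu_i(x)$. If $y=(x_{-i},r)$, then
$$\Phi(y)-\Phi(x)=u_i(y)-u_i(x)=\sum_{j\ne i}\big(u_j(y)-u_j(x)\big).\tag{1}$$
Given an estimate $\hat d$, we write $\hat\Phi$ and $\hat g$ for the corresponding potential and gap.

A **protocol** $\sigma$ gives each agent a randomized rule for choosing rooms from her own history. Write $U_i(\sigma)=\mathbb E\sum_tu_i(x^t)$.

**Definition 3.1.** A protocol $\sigma$ is an **$(R,G)$-protocol** if, on every instance,
$$\mathbb E_\sigma\sum_{t=1}^Tg(x^t)\le R\qquad\text{and}\qquad U_i(\sigma_i',\sigma_{-i})\le U_i(\sigma)+G$$
for every agent $i$ and every strategy $\sigma_i'$. The strategy $\sigma_i'$ may depend on the instance.

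**Remark 1 (Regret of the Realized Partitions).** Cohen and Agmon sum the Nash gaps of the agents' mixed strategies. Under that measure, uniform play has zero regret and zero gain. We use the realized partitions so that the agents must learn. The gap of a product distribution is at most the expected gap of its sample, so our upper bounds also hold, in expectation, for their measure. Our lower bounds concern the realized measure only.

**Remark 2 (What the Agents Know).** Agents know $n$, $T$, the round number and their indices. They have no shared randomness and no observations beyond step 3. Unlike the algorithms of Cohen and Agmon, our protocols send signals through room choices. All signalling rounds count toward $R$ and $G$. Every protocol stops at time $T$, whatever step it has reached. Polynomial time means polynomial in $n$ and $T$.

### 3.1 Uniform Play as a Threat

Define agent $i$'s **baseline** $b_i=\frac1n\sum_{j\ne i}d_{ij}$ and her **surplus** $s_i(x)=u_i(x)-b_i$.

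**Lemma 3.1.** *(a) If all agents other than $i$ choose rooms uniformly and independently, the law of the partition does not depend on $i$'s choice, and her expected surplus is $0$. (b) Every assignment satisfies $s_i(x)\ge-g(x)$ and $|s_i(x)|\le n$.*

**Proof.** Relabelling rooms gives the first claim of (a). The second holds because each other agent joins $i$ with probability $1/n$. For (b), $b_i$ is the average of $u_i(x_{-i},r)$ over $r\in[n]$, so $b_i\le u_i(x)+g(x)$. Finally, $s_i(x)=\sum_{j\ne i}d_{ij}(\mathbb 1\{x_i=x_j\}-1/n)$. ∎

### 3.2 Enforcing a Plan without a Coordinator

Call an agent **honest** if she follows the protocol. To **quit** is to choose rooms uniformly in all remaining rounds. Our protocols consist of uniform exploration and the following four routines.

- **Broadcast.** A designated speaker enters room 1 to send the bit $1$, and room 2 to send $0$. Everyone else enters room 1 and records whether she is present. Numbers are sent in a fixed-length code in which every string is valid.
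- **Block.** The agents play a commonly known sequence of assignments. An agent who sees a coalition other than the prescribed one becomes *alarmed*. She then devotes one round to each other agent $j$. In that round she enters $j$'s prescribed room if they are prescribed to be apart, and avoids it otherwise. She plays uniformly for the rest of the block. A roll call follows every block and cuts short any unfinished warnings.
- **Roll call.** Alarmed agents enter room 2 and the others enter room 1. Whoever is alarmed or sees someone missing then quits.
- **Lottery.** To produce a bit, agents 1 and 2 each choose between rooms 1 and 2 by a fair coin, while the others enter room 1. Both then broadcast whether they were in room 1, and the bit is the XOR. A roll call follows the last bit. Agent 3 acts as alarmed in it if she saw a false announcement.

The agents also quit if broadcast values fail a prescribed test. Broadcast, roll-call and lottery rounds are **service rounds**. A block round is **orderly** if it and all earlier block rounds produced the prescribed partition.

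**Lemma 3.2.** *Suppose that all agents except possibly $i$ are honest.*

*(a) The honest agents quit simultaneously, if at all. Until then they agree on every broadcast bit, and honest speakers are heard correctly.*

*(b) From the first block round that is not orderly, the honest agents all play uniformly in all but at most $2n$ rounds.*

*(c) In a lottery, the XORs of the actual presence indicators are independent fair bits. The honest agents either adopt these bits or quit.*

A deviator can therefore stop a plan, but can alter it only through broadcasts that pass the tests. The next lemma bounds what stopping is worth.

**Lemma 3.3.** *Fix an instance, an agent $i$, and a protocol built as above with at most $\Lambda$ service rounds. Attach to each run a **reference sequence** of at most $T$ assignments, whose law does not depend on $i$'s strategy. Suppose that, for every strategy of $i$, the following hold with probability at least $1-\delta$:*

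*(i) The assignments prescribed in orderly rounds form a prefix of the reference sequence, and form all of it if $i$ is honest.*

*(ii) Every suffix of the reference sequence gives $i$ total surplus at least $-C$, where $C\ge0$.*

*Then $i$ gains at most $C+2n\Lambda+2n^2+4nT\delta$ by deviating.*

Both lemmas are proved in Appendix A.

## 4 A Protocol with Logarithmic Deviation Gain

Our first protocol is *Explore, Confirm, Commit* (ECC). It obtains estimates that no single agent can bias (Section 4.1) and converts them into a schedule that every agent weakly prefers to quitting (Section 4.2).

**Algorithm 1 (ECC).** Set $\varepsilon=1/\lceil(T/\ell)^{1/3}\rceil$ and $m=\lceil8\varepsilon^{-2}\ln(2n^2T)\rceil$.

1. Play uniformly for $6nm$ rounds.
2. For each pair, average the first $m$ utilities from rounds in which $\{i,j\}$ was a coalition. Let $\hat d_{ij}$ be this average rounded to the nearest multiple of $2^{-\ell}$, or $0$ if there were fewer than $m$ such rounds.
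3. Both $i$ and $j$ broadcast $\hat d_{ij}$. Quit if the two reports differ for any pair.
4. Repeat the list of Lemma 4.2 cyclically, as one block, until time $T$.

### 4.1 The Estimation Step

When $i$ and $j$ are alone together, both observe exactly $v^t_{ij}$. Honest partners therefore compute the same $\hat d_{ij}$.

**Lemma 4.1.** *The law of $\hat d$ is unaffected by a unilateral deviation, and $\|\hat d-d\|_\infty\le\varepsilon$ with probability at least $1-1/T$.*

**Proof.** By Lemma 3.1(a), the partitions and draws in step 1 are i.i.d. across rounds, with a law independent of the deviation.

A given pair forms a coalition with probability $\frac1n(1-\frac1n)^{n-2}\ge\frac1{3n}$. By Chernoff's bound, it gets fewer than $m$ samples with probability at most $e^{-m/4}\le1/(n^2T)$. By Hoeffding's inequality, the mean of $m$ samples errs by more than $\varepsilon/2$ with probability at most $2e^{-m\varepsilon^2/8}\le1/(n^2T)$. Rounding adds at most $1/(2T)\le\varepsilon/2$. Take a union bound over pairs. ∎

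### 4.2 The Scheduling Step

Repeating one approximately stable partition is not enough. An agent's surplus in it could be of order $-\varepsilon$, and she would then gain about $T^{2/3}$ by making everyone quit. We need a nonnegative average surplus for every instance compatible with the estimates.

**Lemma 4.2.** *Given $\hat d\in[-1,1]^D$ and $\varepsilon\in(0,1]$, one can compute a list of $n^2$ assignments in $\mathrm{poly}(n,1/\varepsilon)$ arithmetic operations with the following property. For every $d$ with $\|d-\hat d\|_\infty\le\varepsilon$, the averages over the list satisfy*
$$\operatorname{avg}s_i\ge0\ \text{ for all }i,\qquad\operatorname{avg}g\le n^2\varepsilon.$$

**Proof.** A *pattern* $p\in([n]\cup\{*\})^n$ either seats agent $i$ in room $p_i$ or lets her *float*. Its list is indexed by $(a,b)\in[n]^2$. Seated agents stay in their rooms. A floating agent $i$ takes room $b$ if $a=1$, and room $b+i$ modulo $n$ otherwise. Hence a floating agent meets each other agent in exactly a $1/n$ fraction of the list.

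Let $q_{ij}(p)$ be the fraction of the list in which $i$ and $j$ meet, minus $1/n$. Define
$$\Psi(p)=\sum_{i<j}\big(\hat d_{ij}\,q_{ij}(p)-\varepsilon|q_{ij}(p)|\big).$$
An assignment is a pattern without floating agents. Start from any pattern and apply either of these steps while possible:

- (F) Let a seated agent float, if this strictly increases $\Psi$.
- (S) Replace $p$ by an assignment $y$ with $\Psi(y)\ge\Psi(p)+\varepsilon$ that differs from some member of $p$'s list in at most one coordinate.

Since $|\Psi|\le n^2$, there are at most $2n^2/\varepsilon$ steps (S). At most $n$ steps (F) occur consecutively. Output the list of the final pattern $p$.

Letting $i$ float sets every $q_{ij}$ to $0$ and leaves all other pairs unchanged. Since (F) does not apply,
$$\operatorname{avg}s_i=\sum_{j\ne i}d_{ij}q_{ij}\ge\sum_{j\ne i}\big(\hat d_{ij}q_{ij}-\varepsilon|q_{ij}|\big)\ge0.$$
If $i$ already floats, all these terms vanish.

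For stability, put $\kappa=\frac1n\sum_{i<j}\hat d_{ij}$. Then $\Psi(p)\le\operatorname{avg}\hat\Phi-\kappa$, while $\Psi(y)\ge\hat\Phi(y)-\kappa-\varepsilon D$ for every assignment $y$. Since (S) does not apply, (1) shows that each $x$ in the list satisfies
$$\hat\Phi(x)+\hat g(x)\le\operatorname{avg}\hat\Phi+\varepsilon(D+1).$$
Averaging gives $\operatorname{avg}\hat g\le\varepsilon(D+1)$. Finally, $g\le\hat g+(n-1)\varepsilon$ and $D+n\le n^2$. ∎

### 4.3 Analysis of ECC

**Theorem 4.1.** *For $T\ge n\ge3$, ECC runs in polynomial time and is an $(R,G)$-protocol with*
$$R=O\big(n^2T^{2/3}\log^{1/3}T\big),\qquad G=O\big(n^3\log T\big).$$

**Proof.** There are $\Lambda=O(n^2\ell)$ service rounds. Exploration contributes at most $6n^2m$ to the regret. When $\hat d$ is accurate, the complete cycles contribute at most $n^2\varepsilon T$. Service rounds and the incomplete cycle contribute
$$O(\min\{nT,n^3\ell\})=O\big((nT)^{2/3}(n^3\ell)^{1/3}\big).$$
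Inaccurate estimates add at most $n$ in expectation. The sum is $O(n^2T^{2/3}\ell^{1/3})$.

For the gain, take as reference the block that step 4 builds from the true vector $\hat d$. By Lemma 4.1, its law does not depend on the deviation. Every pair has an honest member, so either the agents quit in step 3 or the reported vector is $\hat d$. This gives condition (i) of Lemma 3.3.

When $\hat d$ is accurate, any $n^2$ consecutive assignments of the block have nonnegative total surplus. Every suffix therefore has surplus at least $-n^3$. Apply Lemma 3.3 with $C=n^3$ and $\delta=1/T$. ∎

#### 4.3.1 Discussion: Social Welfare

With exponential computation, ECC can use a global maximizer of $\Psi$. Neither (F) nor (S) applies to it, so the bounds on $R$ and $G$ are unchanged. The inequalities above then give $\operatorname{avg}\Phi\ge\max\Phi-3\varepsilon D$. Social welfare is $2\Phi$, and any round loses at most $2n^2$ of it. The expected total welfare is thus within $\tilde O(n^3T^{2/3})$ of that of repeating an optimal partition.

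## 5 A Protocol for Faster Learning

To learn faster, the agents must collect their data in nearly stable partitions. Reports from these partitions generally cannot be compared exactly. Identity (1) provides a statistical check instead: the value of a move is measured once by the mover and once by everyone else together. Our second protocol, *Audited Local Search* (ALS), uses only such measurements.

### 5.1 The Planning Step

A **move** is a pair $e=(x,y)$ with $y=(x_{-i},r)$ for a specified mover $i$. We allow $y=x$. Let $a_e=\chi(y)-\chi(x)$ and $\Delta_e=\langle a_e,d\rangle$. A **query** is a pair $(e,w)$ with $w>0$. An answer $\rho$ is **valid** if $|\rho-\Delta_e|\le w$.

The planner is a deterministic procedure, of which every agent runs a copy. It has a parameter $\varepsilon\ge T^{-1/2}$. Put $K=4D\ell$ and $\beta=\lceil2\sqrt{D+K}\rceil$. Given the past queries $(e_s,w_s)$ and answers $\rho_s$, define
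$$V=I+\sum_s\frac{a_{e_s}a_{e_s}^\top}{w_s^2},\qquad F(\theta)=\|\theta\|_2^2+\sum_s\frac{(\rho_s-\langle a_{e_s},\theta\rangle)^2}{w_s^2},$$
and let $\hat d$ minimize $F$.

The *width* $w(e)$ is the largest integer power of two not exceeding $(a_e^\top V^{-1}a_e)^{1/2}$, or $0$ if $a_e=0$. A move is *open* if $\langle a_e,\hat d\rangle\ge-\beta w(e)$. Let $W(x)$ be the largest width of an open move from $x$, and set
$$H(x)=\hat\Phi(x)+\beta W(x).$$
By local search, the planner finds $x$ such that $H(x')\le H(x)+\varepsilon$ for every $x'$ that differs from $x$ in at most two coordinates. If $W(x)<\varepsilon$, it outputs $x$. Otherwise it queries $(e,w(e))$ for an open move $e$ from $x$ of width $W(x)$, and repeats.

**Lemma 5.1.** *The planner makes fewer than $K$ queries, each with $\varepsilon\le w\le\sqrt n$. It runs in polynomial time if the answers have magnitude $O(n)$ and polynomial bit length. As long as all answers are valid, both endpoints of a query $(e,w)$ have Nash gap at most $5\beta w$, and the output has gap at most $3\beta\varepsilon$.*

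**Proof.** *(Sketch)* Each query at least doubles $\det V$, which bounds their number. Local optimality of $H$ bounds both the estimated gap and the uncertainty at either endpoint. Appendix B gives the full proof. ∎

### 5.2 The Audit Step

**Algorithm 2 (ALS).** The input is a power of two $M\in[8,8T^{1/4}]$. Set $\varepsilon=Mn^2\ell/\sqrt T$.

1. By lottery, draw offsets $\xi_1,\dots,\xi_K$ from $\{0,\frac1M,\dots,\frac{M-1}M\}$.
2. For the planner's $k$th query $((x,y),w)$, with mover $i$, set $\gamma=w/M$ and $L=\lceil128n^2\ell/\gamma^2\rceil$. Then:
   - Play a block consisting of $L$ copies of $x$ followed by $L$ copies of $y$.
   - Each agent $j$ broadcasts $z_j$, her average utility at $y$ minus her average utility at $x$, rounded to the nearest multiple of $\gamma/n$.
   - Quit if $|z_i-\sum_{j\ne i}z_j|>2\gamma$. Otherwise answer $\rho=\frac w2\lfloor2z_i/w+\xi_k\rfloor$.
3. Repeat the planner's output, as one block, until time $T$.

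The test limits a successful lie to $O(\gamma)$. The much coarser rounding in the answer makes it unlikely that such a lie has any effect.

### 5.3 Analysis of ALS

**Theorem 5.1.** *For $T\ge n\ge3$ and every power of two $M\in[8,8T^{1/4}]$, ALS runs in polynomial time and is an $(R,G)$-protocol with*
$$R=O\big(Mn^3\sqrt T\log^{3/2}T\big),\qquad G=O\big(n^3(T/M)\log^{3/2}T\big).$$

**Proof.** *(Sketch)* An audit lasts $\tilde O(n^2M^2/w^2)$ rounds, each with gap $O(\beta w)$. With probability $1-O(K/M)$, every accepted answer equals the one computed from the exact value $\Delta_e$. A deviator can then only stop the run, and Lemma 3.3 applies. Appendix C gives the full proof. ∎

## 6 A Matching Lower Bound

**Theorem 6.1.** *There are absolute constants $c>0$ and $T_0$ such that the following holds for $n\ge4$ and $T\ge T_0$. If $\sqrt T\le R\le cT^{2/3}/\ln^{1/3}T$, every $(R,G)$-protocol satisfies*
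$$G\ge\frac{c\,T^{3/2}}{R\ln T}.$$
*This remains true with shared randomness, free messages, and a trusted mediator who sees all room choices but learns utilities only from the agents.*

The proof uses the example of Section 1. Agents 1 and 2 are the engineers, and agents 3 and 4 are the founders. The means are
$$d_{34}=\tfrac12,\quad d_{14}=d_{23}=\tfrac14,\quad d_{12}=-\tfrac14,\quad d_{13}=\theta_1,\quad d_{24}=\theta_2,\tag{2}$$
with $|\theta_1|,|\theta_2|\le\frac18$. All valuations involving other agents are identically zero. Restricting partitions to these four agents, write
$$A=\{\{1,3,4\},\{2\}\},\qquad B=\{\{2,3,4\},\{1\}\},\qquad C=\{\{1,2,3,4\}\}.$$
Call every other partition **bad**.

**Lemma 6.1.** *Every bad partition has gap at least $1/8$. Moreover, $g(B)\ge\theta_1$ and $g(C)\ge-\theta_2$.*

**Proof.** If the founders are apart, agent 3 gains at least $\frac14-|\theta_1|$ by joining agent 4. If they are together without an engineer, agent 1 gains at least $\frac14-|\theta_1|$ by joining them. In $B$, agent 1 gains $\theta_1$ by joining. In $C$, agent 2 gains $-\theta_2$ by leaving. ∎

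**Proof of Theorem 6.1.** *(Sketch)* Up to symmetry, low regret forces the frequency of $A$ to change by a constant while $\theta_1$ crosses an interval of length $O(R/T)$. Agent 1 prefers $A$, while agent 3 prefers $B$ and $C$. A slight exaggeration by agent 1 looks exactly like a slight understatement by agent 3 on a nearby instance, unless the two meet without agents 2 and 4. Such meetings are bad, and the regret budget allows too few of them to tell the cases apart. One of the two lies must therefore pay. Appendix D gives the full proof. ∎

### 6.1 Discussion: The Stability-Incentive Tradeoff

Theorems 4.1, 5.1 and 6.1 combine as follows, with $M=\tilde\Theta(T^{\alpha-1/2})$ in the first case.

**Corollary 6.1.** *Fix $n\ge4$ and $\alpha$, and let $G^*$ be the infimum of $G$ over $(T^\alpha,G)$-protocols. As $T\to\infty$,*
$$G^*=\tilde\Theta(T^{3/2-\alpha})\ \text{ if }\tfrac12<\alpha<\tfrac23,\qquad G^*=O(\log T)\ \text{ if }\alpha>\tfrac23.$$

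The jump occurs where the agents can first afford to do all their learning in pairs, whose reports can be compared exactly. Changing what can be compared changes the rate. Under *semi-bandit feedback*, agent $i$ sees $v_{ij}^t$ separately for each partner $j$. Under *independent draws*, feedback is bandit, but $v^t_{ij}$ and $v^t_{ji}$ are independent samples from $\mathcal D_{ij}$.

**Theorem 6.2.** *For fixed $n\ge4$, the infimum of $\max(R,G)$ over $(R,G)$-protocols is $\tilde\Theta(T^{1/2})$ under semi-bandit feedback, $\tilde\Theta(T^{2/3})$ in the model of Section 3, and $\tilde\Theta(T^{3/4})$ under independent draws.*

The restrictions to unilateral deviations and symmetric preferences are both needed.

**Proposition 6.1.** *Let $n\ge4$. If a protocol has regret at most $R$ on all symmetric instances, then on some instance two colluding agents can each gain $T/16-O(R)$. If it also has regret at most $R$ on all asymmetric instances that admit a Nash stable partition, a single agent can gain $T/16-O(R)$.*

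Both statements are proved in Appendix E.

## 7 Conclusions and Future Work

In symmetric ASHGs, agents can learn stable coalition structures through a protocol that none of them can exploit for more than $O(n^3\log T)$ total utility. For fixed $n\ge4$, the optimal Nash regret under this requirement is $\tilde\Theta(T^{2/3})$. Polynomially faster learning is possible, but exposes some instance to a gain of order $T^{3/2}/R$, up to logarithms.

We have not determined the optimal dependence on $n$, the behavior within logarithmic factors of the threshold, or whether the gain can be independent of $T$. Our punishment is an exact equilibrium of the one-round game, but we do not claim sequential rationality after every history. It would also be useful to remove the common clock and to treat fractional hedonic games.

## A Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** (a) During a broadcast, all honest listeners are in room 1 and see whether the speaker is there. An honest speaker knows her own bit. Tests on broadcasts therefore have a common outcome.

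At a roll call, if some honest agent is alarmed, every honest agent is either alarmed or sees her missing. If none is alarmed, all honest agents are in room 1 and see the same coalition.

(b) Let $t$ be the first block round that is not orderly. The honest agents are in their prescribed rooms. Hence some honest agent $k$ is with $i$ when she should not be, or is apart from $i$ when she should be with her. Agent $k$ becomes alarmed.

In the round that $k$ devotes to an honest agent $j$, either $j$ is already alarmed, or she is in her prescribed room and sees a wrong coalition. If the block lasts long enough, all honest agents are thus alarmed by round $t+n-1$ and finish their warnings by round $t+2n-2$. Whenever the block ends, one roll call makes them all quit. There are at most $2n$ exceptional rounds in total.

(c) One of agents 1 and 2 is honest. Her coin is independent of the past and of the other's simultaneous choice, so each XOR is fair given the past. A false announcement means that the deviator is agent 1 or 2. Agent 3 is then honest, has seen the truth, and makes everyone quit. ∎

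**Proof of Lemma 3.3.** Call a round *uniform* if the protocol tells all agents other than $i$ to choose uniformly. This is determined before the round. By Lemma 3.1(a),
$$U_i=Tb_i+\mathbb E S,\qquad S=\sum_{t\text{ not uniform}}s_i(x^t).$$
By Lemma 3.2, the rounds in $S$ are service rounds, orderly rounds and at most $2n$ others.

Let $\bar S$ be the total surplus of the reference sequence. When (i) and (ii) hold, $S\le\bar S+C+n\Lambda+2n^2$ under any strategy, and $S\ge\bar S-n\Lambda$ under honest play. In every case $|S-\bar S|\le2nT$. Since $\mathbb E\bar S$ is the same under both strategies, subtracting the expectations proves the lemma. ∎

## B Proof of Lemma 5.1

**Number of queries.** Since $V\succeq I$ and $\|a_e\|_2^2\le n$, every width is at most $\sqrt n$. A query multiplies $\det V$ by $1+a_e^\top V^{-1}a_e/w(e)^2\ge2$. After $k$ queries, $\operatorname{tr}V\le D+kn/\varepsilon^2\le D+kT^2$. The AM-GM inequality gives
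$$2^{k/D}\le1+(k/D)T^2.$$
This fails at $k=K$, because $2^{4\ell}\ge4^\ell T^2>1+4\ell T^2$ for $\ell\ge2$.

**Running time.** We have $\|\hat d\|_2^2\le F(0)\le KT\max_s\rho_s^2$, so $|H|$ is polynomially bounded. Each local-search step examines polynomially many assignments and raises $H$ by more than $\varepsilon$.

**Gaps.** Suppose that all answers so far are valid. Since $F$ is quadratic with minimizer $\hat d$,
$$(d-\hat d)^\top V(d-\hat d)=F(d)-F(\hat d)\le D+K.$$
By Cauchy-Schwarz, $|\langle a_e,\hat d\rangle-\Delta_e|\le\beta w(e)$ for every move. A move that is not open therefore has $\Delta_e<0$. It follows that every assignment $x'$ satisfies
$$g(x')\le\hat g(x')+\beta W(x').\tag{3}$$

Let $x$ be the result of the local search and put $w=W(x)$. Since $\hat\Phi\le H$, local optimality gives $\hat g(x)\le\beta w+\varepsilon$. By (3), $g(x)\le2\beta w+\varepsilon$. This proves the claims about the output and about the first endpoint of a query.

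If $(x,y)$ is queried, it is open, so $\hat\Phi(y)\ge\hat\Phi(x)-\beta w$. Every $x'$ within one coordinate of $y$, including $y$ itself, satisfies
$$H(x')\le H(x)+\varepsilon\le\hat\Phi(y)+2\beta w+\varepsilon.$$
Hence both $\hat g(y)$ and $\beta W(y)$ are at most $2\beta w+\varepsilon$. By (3), $g(y)\le4\beta w+2\varepsilon\le5\beta w$. ∎

## C Proof of Theorem 5.1

Reports have magnitude $O(n)$ and $\gamma\ge\varepsilon/M\ge T^{-1/2}$, so each report takes $O(\ell)$ bits. The running time follows from Lemma 5.1. The number of service rounds is
$$\Lambda\le\min\{T,O(n^3\ell^2)\}=O(n^{3/2}\ell\sqrt T).$$

**Accuracy.** Fix any unilateral deviation and condition on the history before an audit that fits within the horizon. Consider the unrounded reports that its *prescribed* assignments would produce from the next $2L$ rounds of draws. By (1), the mover's report and the sum of the other reports both have mean $\Delta_e$.

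Each is a sum of at most $2LD$ independent terms with ranges of length at most $4/L$. By Hoeffding's inequality, each errs by more than $\gamma/2$ with probability at most
$$2\exp\big(-\gamma^2L/(32n^2)\big)\le2T^{-4}.$$
Rounding adds at most $\gamma/2$. Let $\mathcal E$ be the event that both rounded quantities are within $\gamma$ of $\Delta_e$ in every such audit. Then $\Pr(\mathcal E)\ge1-1/T$.

Reports are broadcast only if the entire block was orderly. Either the mover or all the other agents are honest. On $\mathcal E$, a report of the mover $i$ that passes the test therefore satisfies
$$|z_i-\Delta_e|\le3\gamma.\tag{4}$$
The resulting answer is valid, since $|\rho-\Delta_e|\le w/2+3w/M\le w$. If everyone is honest, all tests pass on $\mathcal E$.

**Regret.** We have $L=O(n^2\ell M^2/w^2)$, $K=O(n^2\ell)$ and $\beta=O(n\sqrt\ell)$. By Lemma 5.1, along any run with valid answers, the total gap of the prescribed block assignments is at most
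$$R_0=O\Big(\frac{K\beta n^2\ell M^2}{\varepsilon}+\beta\varepsilon T\Big)=O\big(Mn^3\ell^{3/2}\sqrt T\big).$$
Thus the regret is at most $R_0+n\Lambda+n$, as claimed.

**Gain.** If the horizon ends during the lottery, apply Lemma 3.3 with an empty reference sequence. Otherwise let $\xi$ be the offsets defined by the actual presence indicators. By Lemma 3.2(c), they are independent and uniform under every deviation.

Define the *ideal run* as the run with offsets $\xi$ in which nobody quits and the $k$th answer is $\frac w2\lfloor2\Delta_e/w+\xi_k\rfloor$. Its block assignments up to time $T$ form the reference sequence. They depend only on $d$ and $\xi$. The ideal answers are valid, so Lemma 3.1(b) gives condition (ii) of Lemma 3.3 with $C=R_0$.

Call $\xi$ *safe* if, for each query of the ideal run, $2\Delta_e/w+\xi_k$ is more than $6/M$ away from every integer. The $k$th ideal query depends only on earlier offsets, and at most $13$ values of $\xi_k$ violate this condition. Hence $\xi$ is unsafe with probability at most $13K/M$.

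Suppose that $\xi$ is safe and $\mathcal E$ holds. By (4), an accepted report satisfies $|2z_i/w-2\Delta_e/w|\le6/M$. By induction on $k$, all queries and accepted answers equal the ideal ones. This gives condition (i) with $\delta=13K/M+1/T$. Therefore the gain is at most
$$R_0+2n\Lambda+2n^2+4nT\delta=O\big(Mn^3\ell^{3/2}\sqrt T+n^3\ell T/M\big).$$
Finally, $M\le8T^{1/4}$ implies $M\sqrt T\le64T/M$. ∎

## D Proof of Theorem 6.1

Our deviators run their prescribed strategies on altered utility observations. We use only that each assignment is a randomized function of the past assignments and of the utilities entered into the agents' strategies. This covers messages, shared randomness and mediators. Extend each strategy arbitrarily to all real inputs.

Take $T$ large and set
$$\varepsilon=\frac{16R}T\le\frac18,\qquad\tau^2=\frac1{32\ln T},\qquad J=\Big\lceil\frac{2\varepsilon\sqrt{T\ln T}}\tau\Big\rceil,\qquad h=\frac{2\varepsilon}J.$$
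Then $h\le\tau/\sqrt{T\ln T}$. Since $R\ge\sqrt T$, we also have $J\le200R\ln T/\sqrt T$.

**Step 1: Gaussian noise.** To each of the six means in (2), add independent $\mathcal N(0,\tau^2)$ noise clipped to $[-\frac12,\frac12]$. This gives a legal instance with those means. The probability that clipping ever occurs is at most $12Te^{-1/(8\tau^2)}=12T^{-3}$.

Mean utilities and gaps are bounded by absolute constants. By coupling, we may therefore use unclipped noise, at the cost of replacing $R$ by $2R$ and $G$ by $G+1$.

Let $N_A$ and $N_{\rm bad}$ count the rounds with partition $A$ and with a bad partition. By Lemma 6.1, honest play has $\mathbb EN_{\rm bad}\le16R$ on all these instances.

**Step 2: A sensitive pair of instances.** At $(\theta_1,\theta_2)=(-\varepsilon,-\varepsilon)$, one of $A$ and $B$ occurs at most $T/2$ times in expectation. By exchanging $1\leftrightarrow2$ and $3\leftrightarrow4$ if necessary, assume it is $A$.

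Fix $\theta_2=-\varepsilon$, and let $f(\theta)=\mathbb EN_A$ under honest play with $\theta_1=\theta$. At $\theta=\varepsilon$, every partition other than $A$ has gap at least $\varepsilon$. Thus $f(\varepsilon)\ge T-2R/\varepsilon=7T/8$, while $f(-\varepsilon)\le T/2$. Some $\theta\in[-\varepsilon,\varepsilon-h]$ therefore satisfies
$$f(\theta+h)-f(\theta)\ge\frac{3T}{8J}.\tag{5}$$

**Step 3: Two deviations.** A round in which agents 1 and 3 share a room is *crowded* if agent 2 or 4 is also there, and *private* otherwise. Both agents can see which case holds. Every private round is bad. Consider four experiments:

- $\mathbb P$: the parameter is $\theta$ and all agents are honest.
- $\mathbb Q$: the parameter is $\theta$, and agent 1 adds $h$ to her observation in crowded rounds.
- $\mathbb Q'$: the parameter is $\theta+h$, and agent 3 subtracts $h$ from her observation in crowded rounds.
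- $\mathbb P'$: the parameter is $\theta+h$ and all agents are honest.

In a crowded round, let $k$ be the smallest member of $\{2,4\}$ in that room. Adding $(\frac h2,\frac h2,-\frac h2)$ to $(v_{13},v_{1k},v_{3k})$ raises agent 1's utility by $h$ and changes no other utility.

Consequently, each experiment has the same law of assignments as honest play at $\theta$ with the following mean shifts. Triples refer to $(v_{13},v_{1k},v_{3k})$.

| Round | $\mathbb P$ | $\mathbb Q$ | $\mathbb Q'$ | $\mathbb P'$ |
|---|---|---|---|---|
| 1 and 3 apart | $0$ | $0$ | $0$ | $0$ |
| crowded | $0$ | $(\frac h2,\frac h2,-\frac h2)$ | $(\frac h2,\frac h2,-\frac h2)$ | $(h,0,0)$ |
| private | $0$ | $0$ | $h$ on $v_{13}$ | $h$ on $v_{13}$ |

The first row uses that $v_{13}$ is unobserved when agents 1 and 3 are apart. From now on, the four symbols denote these laws on assignments and draws.

**Step 4: The deviations create few bad rounds.** In each round, the mean vectors under $\mathbb Q$ and $\mathbb P$ differ by at most $h$ in Euclidean norm. Conditioning round by round in the Gaussian likelihood ratio gives, for $q=\ln T$,
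$$\mathbb E_{\mathbb P}\Big[\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^q\Big]\le\exp\Big(\frac{q(q-1)Th^2}{2\tau^2}\Big)\le e^{q/2}.$$
By Hölder's inequality, $N_{\rm bad}/T\le1$ and $T^{1/q}=e$,
$$\mathbb E_{\mathbb Q}N_{\rm bad}\le e^{1/2}\,T\,(16R/T)^{1-1/q}\le16e^{3/2}R\le72R.\tag{6}$$
Comparing $\mathbb Q'$ with $\mathbb P'$ gives the same bound under $\mathbb Q'$.

**Step 5: The deviations look alike.** The laws $\mathbb Q$ and $\mathbb Q'$ differ only in private rounds. By the chain rule and (6),
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')\le\frac{h^2}{2\tau^2}\cdot72R.$$
Pinsker's inequality yields
$$\big|\mathbb E_{\mathbb Q}N_A-\mathbb E_{\mathbb Q'}N_A\big|\le\frac{Th\sqrt{18R}}\tau=\frac TJ\cdot\frac{768R^{3/2}\sqrt{\ln T}}T\le\frac T{8J},\tag{7}$$
where the last step holds for $c\le6144^{-2/3}$.

**Step 6: One deviation pays.** On $A,B,C$, agent 1's true mean utilities are $\frac14+\theta_1,\ 0,\ \theta_1$. Those of agent 3 are $\frac12+\theta_1,\ \frac34,\ \frac34+\theta_1$. On every partition, therefore,
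$$\big|u_1-\tfrac14\mathbb 1_A\big|\le\varepsilon+\mathbb 1_{\rm bad},\qquad\big|u_3-\tfrac34+\tfrac14\mathbb 1_A\big|\le\varepsilon+\mathbb 1_{\rm bad}.$$
Agent 1's incentive constraint at $\theta$ gives
$$\tfrac14\big(\mathbb E_{\mathbb Q}N_A-\mathbb E_{\mathbb P}N_A\big)\le G+1+2\varepsilon T+72R+16R\le G+121R.$$
Agent 3's constraint at $\theta+h$ likewise gives
$$\tfrac14\big(\mathbb E_{\mathbb P'}N_A-\mathbb E_{\mathbb Q'}N_A\big)\le G+121R.$$
Combining these with (5) and (7), we get $T/(4J)\le8(G+121R)$. Hence
$$G\ge\frac{T^{3/2}}{6400R\ln T}-121R.\tag{8}$$
For $R\le T^{2/3}$ and large $T$, the second term is at most half the first. Decreasing $c$ if necessary completes the proof. ∎

## E Proofs of Theorem 6.2 and Proposition 6.1

**Proof of Theorem 6.2.** For the model of Section 3, combine Theorems 4.1 and 6.1. Here and below, a protocol with $R<\sqrt T$ is also a $(\sqrt T,G)$-protocol.

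*Independent draws.* In Appendix C, each reported quantity is now a sum of at most $4LD$ independent terms with ranges of length at most $2/L$. The same Hoeffding bound holds, and nothing else changes. Taking $M=\Theta(T^{1/4})$ gives the upper bound.

For the lower bound, repeat Appendix D with twelve independent noise terms per round. Let each deviator alter her observation whenever agents 1 and 3 are together. Relative to $\mathbb P$, both $\mathbb Q$ and $\mathbb Q'$ then shift agent 1's draw $v_{13}$ by $h$ and leave agent 3's draw $v_{31}$ unchanged. Step 4 still applies, and $\mathbb Q=\mathbb Q'$ makes Step 5 unnecessary. Thus (8) holds for all $\sqrt T\le R\le T/128$. It follows that $\max(R,G)=\Omega(T^{3/4}/\sqrt{\log T})$.

*Semi-bandit feedback.* Run ALS with $M=8$ and no lottery, changing the reports as follows. In an audit with mover $i$, for every $j\ne i$, both $i$ and $j$ broadcast the contribution of the pair $\{i,j\}$ to the mover's difference of averages. They round it to the nearest multiple of $\gamma/n$. The agents quit if two corresponding reports differ. Otherwise the answer is the sum of the contributions.

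In the honest run, all answers are valid with probability at least $1-1/T$, as in Appendix C. Take as reference the block assignments of the honest run on the same array of draws. Every pair has an honest member, so a deviator cannot change an accepted answer. Lemma 3.3 applies with $C=R_0$ and $\delta=1/T$. Both $R$ and $G$ are $\tilde O(n^3\sqrt T)$.

The matching bound is the usual two-point argument. Let $v_{12}\in\{-1,1\}$ have mean $\pm\eta$, where $\eta=1/(4\sqrt T)$, and let all other valuations be zero. The two laws of play have relative entropy at most $3\eta^2T$, and hence total variation at most $1/2$. The gaps of any assignment on the two instances sum to $\eta$. The two regrets therefore sum to at least $\eta T/2=\sqrt T/8$. ∎

**Proof of Proposition 6.1.** Take (2) without noise and with $\theta_1=\theta_2=-\frac18$. By Lemma 6.1, all but $8R$ rounds in expectation have partition $A$ or $B$. By symmetry, assume $\mathbb EN_A\le T/2$.

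Now raise $d_{14}$ to $\frac12$. The deviations listed in Lemma 6.1 show that every partition other than $A$ has gap at least $1/8$. Honest play on this second instance has $\mathbb EN_A\ge T-8R$.

On the first instance, agents 1 and 4 can simulate the second by adding $\frac14$ to their observations whenever they meet. Their true utilities in $A$ exceed those in $B$ by $\frac18$ and $\frac38$, respectively. Each gains at least $T/16-O(R)$.

For the asymmetric claim, raise only agent 1's valuation of agent 4. Partition $A$ is Nash stable, and the same deviations show that every other partition has gap at least $1/8$. Agent 1 can simulate this instance alone. ∎
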